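\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}
\newenvironment{pf}{\par\noindent{\bf\emph{Proof:}}\quad}{\hfill$\square$\par}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\J}{\mathcal J}
\newcommand{\Col}{\mathcal C}
\newcommand{\SF}{{\bf S}_{\bar F}}
\newcommand{\jj}{{\bf j}}
\newcommand{\T}{^{\intercal}}

\begin{document}
\title{When Does Perturbation-Tolerant Controllability\\ Yield One Stabilizing Controller?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
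Perturbation-tolerant structural controllability (PTSC) guarantees that a generic linear system stays controllable, however large the perturbations of some prescribed entries are. This paper asks when, for every bound on such constant perturbations, one linear time-invariant (LTI) state feedback stabilizes all the perturbed continuous-time systems. For single-input structured systems, we prove that PTSC is necessary and sufficient, and that a static gain is enough. For a numerical system with any number of inputs and complex-valued perturbations, we give a necessary and sufficient condition for controllers of a fixed order to exist for all bounds. Its structural version is a graph condition that can be verified in polynomial time. When only the input matrix is perturbed and the eigenvalues in the open right half-plane are simple, we also give a necessary and sufficient condition for controllers of unrestricted order, in terms of Poisson kernels. The order needed for a bound $\rho$ then stays bounded, or grows like $\log\rho$, or no order suffices for large $\rho$. All three cases occur in PTSC systems. In particular, a system with three states and three inputs can be controllable under all perturbations, while no LTI controller tolerates all real perturbations below some finite bound.
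\end{abstract}

\section{Introduction}
A fault or an attack on a networked system often changes a few links by unknown amounts and leaves the others intact. Whether controllability survives such changes has been studied from several sides. Structural controllability \cite{Lin} deals with generic link weights, and strong structural controllability \cite{MY,Jia} with all admissible ones. The structured controllability radius \cite{KK,ZXZ} is the size of the smallest perturbation of prescribed entries that destroys controllability. Zhang and Xia \cite{ZX} introduced perturbation-tolerant structural controllability (PTSC), which says that this radius is infinite for generic nominal weights, and gave a polynomial-time test in the single-input case. Multi-input systems and a related notion were considered in \cite{ZXWZ,PSSC}.

These results guarantee that each perturbed system has a stabilizing feedback of its own. An operator who does not know the perturbation, however, needs one controller for all of them. Switching controllers can do this on compact sets of plants \cite{FB}. For linear time-invariant (LTI) controllers, the answer is known for a full perturbation block, through almost disturbance decoupling \cite{WW,Scherer}, and for a single uncertain gain \cite{KT}. Several independently perturbed entries lead to a synthesis problem for the structured singular value \cite{Doyle}. The closest earlier results are those of Wei \cite{Wei90,Wei94}, continued in \cite{TFW,HW}. They concern single-input interval systems in certain standard forms. They identify the locations of uncertain entries for which a static gain exists for all bounds, and relate them to controllability. To our knowledge, no exact condition has been given for an arbitrary known system with an arbitrary set of perturbed entries.

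In this paper, we study the supremum $\rho_k$ of the perturbation bounds that one state feedback of order at most $k$ can tolerate. The contributions are the following.

1) For every real system and every perturbation structure, we give a necessary and sufficient condition for $\rho_k$ to be infinite for some $k$, under complex perturbations (Theorem \ref{thm:bounded}). The condition has one part for the open right half-plane and one for the imaginary axis. If the first part fails, $\rho_k$ is at most exponential in $k$, even under real perturbations.

2) We give a necessary and sufficient condition for $\sup_k\rho_k=\infty$ under complex perturbations, for a class that includes all perturbations of the input matrix when the eigenvalues in the open right half-plane are simple (Theorem \ref{thm:any}). It reveals a limitation that no rank test at a single frequency detects. Three unstable modes, each controllable under every perturbation, can together defeat all LTI controllers. For the system of Example \ref{ex:cross} with modes $1/t,1,t$ and $t>1$, this happens exactly when $t^2\le 2+\sqrt5$.

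3) We determine what PTSC guarantees. With one input, it is equivalent to the existence of a static gain for every bound and every controllable real realization (Theorem \ref{thm:single}). With several inputs, it is necessary but not sufficient. We give the graph condition that replaces it for controllers of bounded order and almost all realizations, with a polynomial-time test (Theorem \ref{thm:graph}).

Section II defines the stabilization margin, and Section III collects preliminaries. Section IV gives the conditions for numerical systems. Section V applies them to structured systems, and Section VI concludes. Three longer proofs are in the appendix.

Notations: $\J_p\doteq\{1,\dots,p\}$. $M[\mathcal I_1,\mathcal I_2]$ is the submatrix with rows $\mathcal I_1$ and columns $\mathcal I_2$, and $\|M\|$ is the largest modulus of an entry. $e_i$ is the unit vector with index $i$, and $\jj$ is the imaginary unit. $\C_+$ is the open right half-plane, and $\Omega\doteq\C_+\cup\jj\R\cup\{\infty\}$. A rational matrix is \emph{stable} if it has no poles in $\Omega$. We write $\log^+x=\max\{\log x,0\}$.

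\section{The Notion of Stabilization Margin}
\subsection{Structured Matrices and PTSC}
For $\bar M\in\{0,*\}^{p\times q}$, let ${\bf S}_{\bar M}$ be the space of complex matrices that vanish wherever $\bar M$ has a $0$. Its members are the realizations of $\bar M$. Consider
\begin{equation}\label{plant}
\dot x=(A+\Delta A)x+(B+\Delta B)u,\qquad \Delta\doteq[\Delta A,\Delta B]\in\SF,
\end{equation}
with $n$ states, $m$ inputs, and a perturbation structure $\bar F\in\{0,*\}^{n\times(n+m)}$. The perturbation is constant in time. Put
$$H(s)\doteq[sI-A,\,-B],\qquad E\doteq[I,\,0].$$
A number $\lambda$ is an uncontrollable mode of (\ref{plant}) if $H(\lambda)-\Delta$ has rank less than $n$.

\begin{definition}[PTC and PTSC, \cite{ZX,ZXWZ}]
$(A,B)$ is \emph{perturbation-tolerantly controllable} (PTC) w.r.t. $\bar F$ if (\ref{plant}) is controllable for all $\Delta\in\SF$. A structured pair $(\bar A,\bar B)$ is PTSC w.r.t. $\bar F$ if almost all of its complex realizations are PTC.
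\end{definition}

For $m=1$, PTSC implies that \emph{every} controllable realization is PTC \cite[Proposition 1]{ZX}. From now on, $A$ and $B$ are real unless stated otherwise.

\subsection{Stabilization Margin}
A \emph{controller of order $k$} is a real system
$$\dot\xi=A_K\xi+B_Kx,\qquad u=C_K\xi+D_Kx,$$
with $k$ states. It may depend on $A$, $B$, $\bar F$ and the perturbation bound, but not on $\Delta$. Order $0$ means a static gain.

\begin{definition}[Stabilization margin]
Let $\F$ be $\R$ or $\C$. A controller \emph{tolerates} $\rho>0$ over $\F$ if its closed loop with (\ref{plant}) is Hurwitz for all $\F$-valued $\Delta\in\SF$ with $\|\Delta\|\le\rho$. The \emph{stabilization margin} $\rho_k^{\F}$ is the supremum of the values tolerated by controllers of order at most $k$, and is $0$ if there are none. Put $\rho_\infty^{\F}\doteq\sup_k\rho^{\F}_k$.
\end{definition}

Clearly $\rho_k^{\C}\le\rho_k^{\R}$. An uncontrollable mode is an eigenvalue of every closed loop. Hence $\rho_\infty^{\F}$ is finite whenever some $\F$-valued $\Delta$ creates an uncontrollable mode with nonnegative real part. In the language of \cite{Doyle}, $\rho^{\C}_\infty=\infty$ says that state feedback can make the peak structured singular value arbitrarily small.

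\begin{example}\label{ex:cross}
Consider $n$ scalar plants with unknown cross-talk between their actuators,
\begin{equation}\label{cross}
\dot x_i=a_ix_i+b_iu_i+\sum\nolimits_{j\ne i}\delta_{ij}u_j,\qquad i\in\J_n,
\end{equation}
where the $a_i$ are distinct and the $b_i$ are nonzero. No perturbation can make a row of the input matrix vanish. So the system is PTC, and its structure is PTSC. We shall see that its margin nevertheless depends on $n$ and on the $a_i$.
\end{example}

\section{Preliminaries and Terminologies}
\subsection{Closed-Loop Maps}
Suppose a controller of order $k$ stabilizes the nominal system, with closed-loop characteristic polynomial $\phi$ of degree $n+k$. Its \emph{closed-loop map} $T$ is the transfer matrix from $d$ to $(x,u)$ for $\dot x=Ax+Bu+d$. It is real, stable and strictly proper, $\phi T$ is polynomial, and
\begin{equation}\label{HT}
HT=I.
\end{equation}
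The perturbed closed loop has characteristic polynomial $\phi\det(I-\Delta T)$. To construct controllers, we use the following form of the system level parametrization \cite{SLS}.

\begin{lemma}\label{lem:real}
Let $R$ be a real stable $(n+m)\times n$ matrix with $sR(s)\to E\T$ as $s\to\infty$. There is a controller, of order equal to the McMillan degree of $(s+1)R$, that stabilizes (\ref{plant}) whenever $\det((H-\Delta)R)$ has no zeros in $\Omega$.
\end{lemma}
\begin{pf}
Take a minimal realization of $(s+1)R$,
$$\dot\xi=A_c\xi+B_cv,\qquad x=C_x\xi+v,\qquad u=C_u\xi+D_uv.$$
Here $A_c$ is Hurwitz. Substituting $v=x-C_x\xi$ gives a controller. Suppose $(x,\xi)$ is a closed-loop eigenvector for an eigenvalue $s\in\Omega$. Then $\xi=(sI-A_c)^{-1}B_cv$ and $(x,u)=(s+1)R(s)v$, so $(H(s)-\Delta)R(s)v=0$. This forces $v=0$ and hence $(x,\xi)=0$, a contradiction.
\end{pf}

\subsection{Two Classical Inequalities}
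For $z\in\C_+$, define the symmetrized Poisson kernel
$$p_z(\omega)\doteq\frac{{\rm Re}\,z}{2\pi}\left(\frac1{|\jj\omega-z|^2}+\frac1{|\jj\omega-\bar z|^2}\right),\qquad\omega\in\R.$$
It is even and has integral one. The ratio $p_z/p_1$ is bounded, uniformly for $z$ in a compact subset of $\C_+$. For a real stable $f\not\equiv0$, the Poisson--Jensen formula gives
\begin{equation}\label{PJ}
\log|f(z)|\le\int_{\R}\log|f(\jj\omega)|\,p_z(\omega)\,d\omega,
\end{equation}
with equality if $f$ has no zeros in $\C_+$. Its use for feedback limitations is classical \cite{FL}.

For a closed disc $D$, let $\|f\|_D\doteq\max_D|f|$. If $N_1,\dots,N_l$ are polynomials of degree at most $d$, then Mahler's inequality \cite{Mahler} gives
\begin{equation}\label{mahler}
\|N_1\|_D\cdots\|N_l\|_D\le2^{ld}\|N_1\cdots N_l\|_D.
\end{equation}

\subsection{DM-Decomposition and Generic Pencils}
For a structured pair, let $\theta$ be the vector of its free parameters, and regard the entries of $H$ as polynomials in $(s,\theta)$. A submatrix $P$ of $H$ has a bipartite graph, with an edge between a row and a column for each nonzero entry. An edge is an \emph{$s$-edge} if its entry involves $s$, and a \emph{self-loop} if it involves both $s$ and a parameter.

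After zero columns are deleted, the Dulmage--Mendelsohn (DM) decomposition permutes $P$ to block upper triangular form. The diagonal blocks are a horizontal tail, square consistent components, and a vertical tail, in this order. For consistent components, let $P'\preceq P''$ be the partial order generated by ``a column of $P''$ has a neighbor among the rows of $P'$''. The following facts are standard \cite[Section 2.2]{Murota}.
\begin{itemize}
\item[D1)] After any one column is deleted, the horizontal tail has a matching covering its rows. After any one row is deleted, the vertical tail has a matching covering its columns.
\item[D2)] Every edge of a consistent component lies in a perfect matching of that component.
\item[D3)] Let $P_{\rm sq}$ be the square submatrix formed by all consistent components. If $P'\preceq P''$, then $P_{\rm sq}$ has a perfect matching after any one row of $P''$ and any one column of $P'$ are deleted.
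\end{itemize}
As in \cite{ZX}, a consistent component has $\gamma_{\rm nz}=0$ if it has no self-loop and all its perfect matchings contain equally many $s$-edges. Otherwise $\gamma_{\rm nz}=1$. The next lemma is essentially known \cite{Murota,ZX}.

\begin{lemma}\label{lem:pencil}
1) If $P$ is square with a perfect matching, then $\det P$ is a nonzero homogeneous polynomial in $(s,\theta)$, of degree at most one in each parameter. Each of its irreducible factors other than $s$ involves a parameter. For almost all real $\theta$, its nonzero roots are simple.

2) A consistent component has determinant of the form $s^lc(\theta)$ if and only if $\gamma_{\rm nz}=0$.

3) For almost all real $\theta$, the greatest common divisor (gcd) of the maximal minors of a horizontal tail is a power of $s$.
\end{lemma}
\begin{pf}
Each parameter occurs once in $H$, and $s$ occurs at most once in each row and column. So a term in the expansion of a determinant is determined by the parameters it contains, and no terms cancel. With D2), this gives 2) and the first sentence of 1). Factors of a homogeneous polynomial are homogeneous, so a factor without parameters is a multiple of a power of $s$. A repeated factor cannot involve a parameter. Thus $\det P$ is a power of $s$ times a squarefree polynomial, whose discriminant in $s$ is nonzero. This proves 1).

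By D1), a common factor of all maximal minors of a horizontal tail involves no parameter. So their gcd in $\R(\theta)[s]$ is a power of $s$. Specializing a B\'ezout identity proves 3).
\end{pf}

\section{Necessary and Sufficient Conditions}
In this section, $(A,B)$ and $\bar F$ are fixed. Constants may depend on them, but not on $\rho$ or on the controller.

\subsection{Triangularization Principle}
For $S\subseteq\J_n$, let
$$\Col(S)\doteq\{j\in\J_{n+m}:\ \bar F_{ij}=0\text{ for all }i\in S\}$$
be the set of columns that are unperturbed in the rows $S$. Let $\mathcal O$ be the ring of real rational functions with no poles in $\C_+$. Poles on $\jj\R$ and at $\infty$ are allowed. In the next definition, $\mathcal R$ is $\mathcal O$ or $\R(s)$. We also apply it to a constant matrix $H(\zeta)$, with $\mathcal R=\F$ and $\zeta\in\F$.

\begin{definition}
A nonempty set $S\subseteq\J_n$ is \emph{blocking} over $\mathcal R$ if, for every $i\in S$, the equation
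\begin{equation}\label{solve}
H[S,\Col(S)]\,w=e_i
\end{equation}
has no solution over $\mathcal R$. An $(n+m)\times n$ matrix $W$ over $\mathcal R$ is a \emph{triangularizer} if, in one fixed ordering of $\J_n$, the matrix $(H-\Delta)W$ is upper triangular with unit diagonal for all $\Delta\in\SF$.
\end{definition}

The following elimination is an algebraic counterpart of the color change rule in \cite{Jia}.

\begin{lemma}[Triangularization principle]\label{lem:tri}
1) A triangularizer over $\mathcal R$ exists if and only if no set is blocking over $\mathcal R$.

2) For $\zeta\in\F$, the matrix $H(\zeta)$ has a triangularizer over $\F$ if and only if no $\F$-valued $\Delta\in\SF$ makes $\zeta$ an uncontrollable mode.
\end{lemma}
\begin{pf}
1) Suppose no set is blocking. Starting from $S=\J_n$, choose $i\in S$ and a solution of (\ref{solve}). Extend it by zeros to a vector $w_i$, remove $i$ from $S$, and repeat. At each step, $(H-\Delta)w_i$ agrees with $e_i$ on the current $S$. So $W=[w_1,\dots,w_n]$ is a triangularizer in the order of removal.

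Conversely, let $W$ be a triangularizer, and let $i$ be the first element of $S$ in its ordering. Then $(H-\Delta)We_i$ agrees with $e_i$ on $S$ for all $\Delta$. Hence $We_i$ vanishes outside $\Col(S)$ and solves (\ref{solve}).

2) A triangularizer gives full row rank for all $\Delta$. If there is none, let $S$ be blocking. For each $i\in S$, some left null vector of $H(\zeta)[S,\Col(S)]$ has a nonzero $i$th entry. A generic combination of these, extended by zeros, is a vector $q$ with support $S$. Every column $j\notin\Col(S)$ has a perturbed entry in a row of $S$. Choose it in $\F$ so that $q\T(H(\zeta)-\Delta)e_j=0$. Then $q\T(H(\zeta)-\Delta)=0$.
\end{pf}

\subsection{Construction of Controllers}
A triangularizer over $\mathcal O$ removes all loops through the perturbation. It is not yet a controller, because it may have poles on the boundary of $\Omega$. Near such a pole we must use another triangularizer, generally with another ordering. We pass from one to the other a column at a time, on separated frequency scales.

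\begin{proposition}\label{pro:suff}
Let $W$ be a triangularizer over $\mathcal O$. Let $Z\subset\jj\R$ be a finite set, closed under conjugation, that contains the imaginary poles of $W$. Suppose no $\Delta\in\SF$ makes a point of $Z$ an uncontrollable mode. Then $\rho_k^{\C}=\infty$ for some $k$. If $Z=\{0\}$ and $W$ is a Laurent polynomial with exponents in $[1-\nu,\nu-2]$, one may take $k=n(2\nu+1)$.
\end{proposition}
\begin{pf}
Renumber the states so that the ordering of $W$ is $1,\dots,n$. Fix $\rho$, and put $Z_\infty=Z\cup\{\infty\}$. Continuity and uniform convergence below refer to the compact set of pairs $(s,\Delta)\in\Omega\times\SF$ with $\|\Delta\|\le\rho$.

By Lemma \ref{lem:tri}, $H(\zeta)$ has a triangularizer $V_\zeta$ for each $\zeta\in Z$. We can take $V_{\bar\zeta}=\overline{V_\zeta}$. By interpolation, there is a real stable matrix $V$ with denominator $(s+1)^{|Z|+1}$ such that $V(\zeta)=V_\zeta$ on $Z$ and $sV\to E\T$ at $\infty$. Then $Q\doteq(H-\Delta)V$ is continuous. At each point of $Z_\infty$ it is unit triangular in some ordering, so all its principal minors equal $1$ there.

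Choose $\nu$ so that the poles of $W$ in $Z$ have order less than $\nu$ and $W=O(s^{\nu-2})$ at $\infty$. For $\varepsilon>0$, define
\begin{equation}\label{filter}
\eta_\varepsilon\doteq(1+\varepsilon\psi)^{-\nu},\qquad\psi(s)\doteq s+\sum\nolimits_{\zeta\in Z}\frac1{s-\zeta}.
\end{equation}
Since ${\rm Re}\,\psi\ge0$ on $\Omega\setminus Z_\infty$, the real function $\eta_\varepsilon$ is stable, with $|\eta_\varepsilon|\le1$ on $\Omega$. It vanishes to order $\nu$ on $Z_\infty$. As $\varepsilon\to0$, it tends to $1$ uniformly outside any neighborhood of $Z_\infty$. Put
$$Y={\rm diag}(\eta_{\varepsilon_1},\dots,\eta_{\varepsilon_n}),\qquad R=WY+V(I-Y),\qquad G=(H-\Delta)R.$$
Then $R$ is as in Lemma \ref{lem:real}, $G$ is continuous, and $G=Q$ on $Z_\infty$.

Let $g_i$ be the principal minor of $G$ on $\{i,\dots,n\}$, with $g_{n+1}=1$. Let $\tilde g_i$ be the same minor with column $i$ taken from $Q$. Both $g_{i+1}$ and $\tilde g_i$ are independent of $\varepsilon_1,\dots,\varepsilon_i$, and both equal $1$ on $Z_\infty$. In rows $i,\dots,n$, the vector $(H-\Delta)We_i$ agrees with $e_i$. Linearity in column $i$ therefore gives
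$$g_i-g_{i+1}=(1-\eta_{\varepsilon_i})(\tilde g_i-g_{i+1}).$$
Near $Z_\infty$ the second factor is small and the first has modulus at most $2$. Away from $Z_\infty$ the first factor tends to $0$. So the product tends to $0$ uniformly as $\varepsilon_i\to0$.

Choose $\varepsilon_n,\dots,\varepsilon_1$ in turn so that $|g_i-g_{i+1}|\le1/(2n)$. Then $|\det G-1|\le1/2$, and Lemma \ref{lem:real} gives a controller that tolerates $\rho$ over $\C$. The degree of $R$ is bounded independently of the $\varepsilon_i$. In the Laurent case, column $i$ of $(s+1)R$ has denominator $(s+1)(\varepsilon_is^2+s+\varepsilon_i)^\nu$, so it can be realized with $2\nu+1$ states.
\end{pf}

\subsection{Limitations of Controllers}
A \emph{cycle} is a sequence $\Gamma=(i_1,j_1,\dots,i_l,j_l)$ with distinct rows $i_t$, such that $\bar F_{i_{t+1}j_t}=*$ for all $t$, where $i_{l+1}=i_1$. For a closed-loop map $T$ and a bound $\rho$, its \emph{gain} is
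$$\Pi_\Gamma\doteq\prod\nolimits_{t=1}^l\rho\,T_{j_ti_t}.$$
Robustness against real perturbations alone bounds every cycle gain on average.

\begin{lemma}\label{lem:cycle}
There is a constant $c_n$, depending only on $n$, such that for every controller that tolerates $\rho$ over $\R$ and every cycle $\Gamma$,
$$\int_{\R}\log^+|\Pi_\Gamma(\jj\omega)|\,p_1(\omega)\,d\omega\le c_n.$$
\end{lemma}

The proof is given in the appendix. Together with (\ref{PJ}), it shows that for every closed disc $D\subset\C_+$ there is a constant $c_D\ge1$ with
\begin{equation}\label{disc}
\|\Pi_\Gamma\|_D\le c_D.
\end{equation}

\begin{proposition}\label{pro:nec}
If some set is blocking over $\mathcal O$, then there is a constant $c$ such that $\rho_k^{\R}\le c^{k+1}$ for all $k$.
\end{proposition}
\begin{pf}
Let $S$ be blocking. Bring $P=H[S,\Col(S)]$ to its Smith form $UPU'$, with $U,U'$ unimodular over $\R[s]$. To each row $q\T$ of $U$ corresponds an invariant factor $f$, taken to be $0$ beyond the rank, and $q\T P$ is a multiple of $f$. Equation (\ref{solve}) is solvable over $\mathcal O$ exactly when $q_i\in f\mathcal O$ for every such row. So for each $i\in S$ there are a row $q\T$ and a point $\lambda_i\in\C_+$ at which $q_i$ vanishes to a lower order than $q\T P$. Fix a closed disc $D\subset\C_+$ with all the $\lambda_i$ in its interior.

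Let a controller of order $k$ tolerate $\rho$ over $\R$. By (\ref{HT}), the function
$$\sum\nolimits_{j\notin\Col(S)}q\T H[S,\{j\}]\,T_{ji}$$
has the same first nonzero Taylor coefficient at $\lambda_i$ as $q_i$. By Cauchy's estimate, there is a constant $c_0>0$ such that each $i\in S$ has a column $j\notin\Col(S)$ with $\|T_{ji}\|_D\ge c_0$. This column has a perturbed entry in some row $i'\in S$. Iterating $i\mapsto i'$ produces a cycle $\Gamma$ with $\|T_{j_ti_t}\|_D\ge c_0$ for all $t$.

The entries of $T$ have numerators of degree less than $d=n+k$ over the common denominator $\phi$. Since $\phi$ is Hurwitz of degree $d$,
$$\max\nolimits_D|\phi|\le\kappa^d\min\nolimits_D|\phi|,\qquad\kappa\doteq1+{\rm diam}(D)/{\rm dist}(D,\jj\R).$$
Applying (\ref{mahler}) to the numerators yields $\|\Pi_\Gamma\|_D\ge(\rho c_0(2\kappa)^{-d})^l$. By (\ref{disc}), $\rho\le c_D(2\kappa)^{n+k}/c_0$.
\end{pf}

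\subsection{Condition for Bounded Order}
\begin{theorem}\label{thm:bounded}
For any real $(A,B)$ and any $\bar F$, there is a $k$ with $\rho_k^{\C}=\infty$ if and only if both of the following hold:

C1) no subset of $\J_n$ is blocking over $\mathcal O$;

C2) no $\Delta\in\SF$ creates an uncontrollable mode on $\jj\R$.

\noindent If C1) fails, then $\rho_k^{\C}\le\rho_k^{\R}\le c^{k+1}$ for some $c$ and all $k$. If C2) fails, then $\rho_\infty^{\C}<\infty$.
\end{theorem}
\begin{pf}
Sufficiency follows from Lemma \ref{lem:tri} and Proposition \ref{pro:suff}. The failure of C1) is covered by Proposition \ref{pro:nec}, and that of C2) by Section II-B.
\end{pf}

The elimination in Lemma \ref{lem:tri} tests C1) with at most $n$ Smith forms. If it succeeds, C2) needs to be tested only at the imaginary poles of the resulting triangularizer, by the same elimination.

\subsection{Condition for Unrestricted Order}
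Condition C1) asks for one ordering that works throughout $\C_+$. Controllers of growing order can use different orderings at different points, but only to a limited extent. We determine this extent under the following assumption. Put $\Col_0\doteq\Col(\J_n)$ and $H_0\doteq H[\J_n,\Col_0]$.

\begin{assumption}\label{ass}
$H_0$ has a nonzero $n\times n$ minor, and the roots in $\C_+$ of the gcd of these minors are simple.
\end{assumption}

If only $B$ is perturbed, $\det(sI-A)$ is one of these minors. The assumption then holds whenever the eigenvalues of $A$ in $\C_+$ are simple. More generally, by Lemma \ref{lem:pencil}, it holds for almost all real realizations of any structure in which $H_0$ has a matching of size $n$.

Let $\Lambda$ be the set of roots $z\in\C_+$ of the gcd with ${\rm Im}\,z\ge0$. For $z\in\Lambda$, the left null space of $H_0(z)$ is spanned by one vector $q_z$, taken real if $z$ is real. Put $r_z\T\doteq q_z\T H(z)$, which vanishes on $\Col_0$. By (\ref{HT}), every closed-loop map satisfies
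\begin{equation}\label{interp}
r_z\T T(z)=q_z\T.
\end{equation}
Let $\mathcal I\doteq\{(z,i)\in\Lambda\times\J_n:q_{z,i}\ne0\}$. A \emph{selection} is a map $\sigma:\mathcal I\to\J_{n+m}$ with $r_{z,\sigma(z,i)}\ne0$. It names, for each nonzero entry on the right of (\ref{interp}), an entry of $T$ that is to produce it.

\begin{definition}
A selection $\sigma$ is \emph{obstructed} if there are weights $y_{z,i}\ge0$ on $\mathcal I$, not all zero, with the following property. For every $\omega\in\R$, some nonnegative matrix $X(\omega)\in\SF$ has row sums and column sums
\begin{equation}\label{sums}
\alpha_i(\omega)=\sum_{z:\,(z,i)\in\mathcal I}y_{z,i}\,p_z(\omega),\qquad
\beta_j(\omega)=\sum_{(z,i):\,\sigma(z,i)=j}y_{z,i}\,p_z(\omega),
\end{equation}
respectively.
\end{definition}

\begin{theorem}\label{thm:any}
Under Assumption \ref{ass}, $\rho_\infty^{\C}=\infty$ if and only if C2) holds and

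C3) there is a selection that is not obstructed.

\noindent In that case, $\rho_k^{\C}\ge e^{ck}$ for some $c>0$ and all large $k$. If C3) fails, then even $\rho_\infty^{\R}$ is finite.
\end{theorem}
\begin{pf}
If $\Lambda$ is empty, the empty selection is not obstructed. Also, $H_0$ has a right inverse over $\mathcal O$, so C1) holds and Theorem \ref{thm:bounded} applies. Assume $\Lambda\ne\emptyset$.

Necessity: C2) is necessary by Theorem \ref{thm:bounded}. Suppose C3) fails, and fix obstructing weights for each of the finitely many selections. Let a controller tolerate $\rho$ over $\R$. By (\ref{interp}), there is a selection $\sigma$ with $|T_{\sigma(z,i),i}(z)|\ge c_0$ on $\mathcal I$, where $c_0>0$ is a constant. Let $y$ be its weights.

For fixed $\omega$, form a flow on the row and column indices. Send $y_{z,i}p_z(\omega)$ from row $i$ to column $\sigma(z,i)$, and $X_{ij}(\omega)$ from column $j$ to row $i$. By (\ref{sums}), this flow is a circulation. It is therefore a nonnegative combination of cycles $\Gamma$. Each coefficient is at most $\sum_{\mathcal I}y_{z,i}p_z(\omega)\le c_1p_1(\omega)$, for a constant $c_1$. Thus, for all but finitely many $\omega$,
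$$\sum_{\mathcal I}y_{z,i}\,p_z(\omega)\log|\rho\,T_{\sigma(z,i),i}(\jj\omega)|\le c_1p_1(\omega)\sum_\Gamma\log^+|\Pi_\Gamma(\jj\omega)|.$$
Integrate over $\omega$. By (\ref{PJ}), the left side gives at least $\log(\rho c_0)\sum_{\mathcal I}y_{z,i}$. By Lemma \ref{lem:cycle}, the right side gives at most a constant. Hence $\rho$ is bounded independently of the controller.

Sufficiency: Let $\sigma$ be a selection that is not obstructed.

\emph{Step 1: potentials.} Call even continuous real functions $h_i$ ($i\in\J_n$) and $g_j$ ($j\notin\Col_0$) on $\R\cup\{\infty\}$ \emph{admissible} if $h_i\le g_j$ whenever $\bar F_{ij}=*$. We claim that some admissible family satisfies
\begin{equation}\label{pot}
\int_{\R}(h_i-g_{\sigma(z,i)})\,p_z\,d\omega>0\qquad\text{for all }(z,i)\in\mathcal I.
\end{equation}
The vectors of these integrals form a convex cone. If it misses the open positive orthant, separation gives a nonzero $y\ge0$ such that
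$$\int_{\R}\Big(\sum\nolimits_i\alpha_ih_i-\sum\nolimits_j\beta_jg_j\Big)d\omega\le0$$
for all admissible families. Apply this to admissible constants multiplied by even nonnegative bump functions. It follows that, for each $\omega$, the inequality $\sum_i\alpha_i(\omega)h_i-\sum_j\beta_j(\omega)g_j\le0$ holds for all numbers satisfying $h_i-g_j\le0$ whenever $\bar F_{ij}=*$. By Farkas' lemma, it is a nonnegative combination of these inequalities. The coefficients form a matrix $X(\omega)$ with the sums (\ref{sums}), a contradiction.

\emph{Step 2: rational scalings.} Add a small positive constant to every $g_j$. Then, for some $\mu>0$, the integrals in (\ref{pot}) are at least $3\mu$, and $g_j-h_i\ge3\mu$ whenever $\bar F_{ij}=*$. The variable $(s-1)/(s+1)$ maps $\Omega$ onto the closed unit disc. On the circle, approximate $h_i$ by the real part of a real polynomial. On the closed disc, approximate the exponential of that polynomial by a Taylor polynomial. This gives a real rational function $d_i$, without poles or zeros in $\Omega$, such that $\log|d_i(\jj\omega)|$ is within $\mu$ of $h_i(\omega)$. Obtain $\hat d_j$ from $g_j$ in the same way. The maximum principle and the equality case of (\ref{PJ}) give
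\begin{equation}\label{scal}
|d_i/\hat d_j|\le e^{-\mu}\ \text{ on }\Omega\ \text{ if }\bar F_{ij}=*,\qquad
|d_i(z)/\hat d_{\sigma(z,i)}(z)|\ge1\ \text{ on }\mathcal I.
\end{equation}

\emph{Step 3: a right inverse of $H$.} Let $Z$ be the set of imaginary roots of the gcd in Assumption \ref{ass}. For a positive integer $N$ and $j\notin\Col_0$, put
$$W_{ji}=(d_i/\hat d_j)^N\kappa_{ji}.$$
Here $\kappa_{ji}$ is real, stable, and zero on $Z\cup\{\infty\}$. Its values on $\Lambda$ are chosen so that $W_{ji}(z)=q_{z,i}/r_{z,j}$ if $(z,i)\in\mathcal I$ and $j=\sigma(z,i)$, and $W_{ji}(z)=0$ otherwise. By (\ref{scal}), the required values of $\kappa_{ji}$ are bounded in $N$. Lagrange interpolation over a fixed power of $s+1$ therefore gives functions $\kappa_{ji}$ whose degrees, and whose moduli on $\Omega$, are bounded in $N$.

Let $W_1$ consist of these rows, and let $H_1$ consist of the corresponding columns of $H$. By construction,
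\begin{equation}\label{cancel}
q_z\T(I-H_1W_1)(z)=0\qquad\text{for all }z\in\Lambda.
\end{equation}
Take a Smith form $UH_0U'=[\Sigma,0]$, and define the remaining rows of $W$ by
$$W_0=U'\begin{bmatrix}\Sigma^{-1}\\0\end{bmatrix}U(I-H_1W_1).$$
Then $HW=I$. Only the last entry of $\Sigma$ has roots in $\C_+$, and they are simple. The last row of $U(z)$ is a multiple of $q_z\T$. So (\ref{cancel}) and its conjugate show that $W$ has no poles in $\C_+$. Its poles on the boundary of $\Omega$ lie in $Z\cup\{\infty\}$, with orders bounded in $N$. Its degree is $O(N)$.

Let $L={\rm diag}(d_1^N,\dots,d_n^N)$. The $(i',i)$ entry of $L\Delta WL^{-1}$ is $\sum_j\Delta_{i'j}(d_{i'}/\hat d_j)^N\kappa_{ji}$. By (\ref{scal}), there is a constant $c_2>0$ such that $\det(I-\Delta W)$ has no zeros in $\Omega$ whenever $\|\Delta\|\le\rho\doteq c_2e^{\mu N}$.

\emph{Step 4: the controller.} Using C2), take $V$, $Q$ and $\eta_\varepsilon$ as in the proof of Proposition \ref{pro:suff}, with $\nu$ independent of $N$. Put $R=\eta_\varepsilon W+(1-\eta_\varepsilon)V$. The function
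$$\det\big(\eta(I-\Delta W)+(1-\eta)Q\big)-\det(I-\Delta W)$$
is continuous for $s\in\Omega$, $\|\Delta\|\le\rho$ and $|\eta|\le1$. It vanishes when $\eta=1$. It also vanishes when $s\in Z\cup\{\infty\}$, since there $\Delta W=0$ and $Q$ is unit triangular in some ordering. Hence $\det((H-\Delta)R)\to\det(I-\Delta W)$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, Lemma \ref{lem:real} gives a controller of order $O(N)$ that tolerates $c_2e^{\mu N}$ over $\C$.
\end{pf}

Theorems \ref{thm:bounded} and \ref{thm:any} leave no intermediate growth rates.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, exactly one of the following holds.

1) C1) and C2) hold, and $\rho_k^{\C}=\infty$ for all large $k$.

2) C2) and C3) hold, C1) fails, and $e^{ck}\le\rho_k^{\C}\le\rho_k^{\R}\le e^{c'k}$ for some $c,c'>0$ and all large $k$.

3) C2) or C3) fails, and $\rho_\infty^{\C}<\infty$.
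\end{corollary}

\begin{example}[Example \ref{ex:cross} continued]\label{ex:cont}
System (\ref{cross}) satisfies C2) and Assumption \ref{ass}. For $z=a_i>0$ we have $q_z=e_i$, and the only selection picks the column of $u_i$. So an obstruction asks for nonnegative $n\times n$ matrices with zero diagonal, whose $i$th row sum and $i$th column sum both equal $y_ip_{a_i}(\omega)$.

\emph{a) Bounded order, but no static gain.} Let $n=2$, $(a_1,a_2)=(1,0)$ and $b_1=b_2=1$. Condition C1) holds: remove row $2$ using $x_2=1/s$, and then row $1$ using $u_1$. Hence $\rho_k^{\C}=\infty$ for some $k$. Under $u=Kx$, however, the closed loop has
$${\rm tr}=1+k_{11}+k_{22}+\delta_{12}k_{21}+\delta_{21}k_{12},\qquad
\det=k_{22}+\delta_{21}k_{12}+(1-\delta_{12}\delta_{21})\det K.$$
Suppose $K$ tolerates $1$ over $\R$. Taking $\delta_{12}=\delta_{21}=\pm1$ gives $k_{22}>|k_{12}|$. The trace then gives $k_{11}+|k_{21}|<-1$. So $\det K\le k_{22}(k_{11}+|k_{21}|)<-k_{22}$, and the nominal closed loop has negative determinant. Thus $\rho_0^{\R}\le1$.

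\emph{b) Logarithmic order.} Let $n=2$ and $a_1,a_2>0$. Then $\{1,2\}$ is blocking over $\mathcal O$. An obstruction would need $y_1p_{a_1}\equiv y_2p_{a_2}$, which is impossible as $a_1\ne a_2$. By Corollary \ref{cor}, every $\rho$ can be tolerated, and the least order that does so grows like $\log\rho$, over $\R$ and over $\C$.

\emph{c) No LTI controller.} Let $n=3$ and $a_1,a_2,a_3>0$. The required matrix exists exactly when the three sums $\alpha_i$ satisfy the triangle inequalities. Indeed, $\alpha_1=X_{12}+X_{13}\le\alpha_2+\alpha_3$, and conversely one may take $X_{12}=X_{21}=(\alpha_1+\alpha_2-\alpha_3)/2$, and so on. If all $a_i$ lie in $[1,2]$, then $p_{a_i}\le2p_{a_j}$, so $y=(1,1,1)$ is an obstruction. Hence $\rho_\infty^{\R}<\infty$ on an open set of realizations of a PTSC structure.

For $(a_1,a_2,a_3)=(1/t,1,t)$ with $t>1$, the threshold can be computed. The identity $p_a(1/\omega)=\omega^2p_{1/a}(\omega)$ and convexity allow us to take $y=(1,y_2,1)$. The triangle inequalities become $|p_{1/t}-p_t|\le y_2p_1\le p_{1/t}+p_t$. With $\omega=e^u$ and $t=e^\tau$,
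$$\frac{|p_{1/t}-p_t|}{p_1}=\frac{2\cosh u\,|\sinh u|\sinh\tau}{\cosh^2u+\sinh^2\tau},\qquad
\frac{p_{1/t}+p_t}{p_1}=\frac{2\cosh^2u\,\cosh\tau}{\cosh^2u+\sinh^2\tau}.$$
The first ratio has supremum $2\sinh\tau$, and the second has minimum $2/\cosh\tau$. So an obstruction exists exactly when $\sinh2\tau\le2$. Over either field,
$$\rho_\infty^{\F}=\infty\quad\Longleftrightarrow\quad t^2>2+\sqrt5.$$
\end{example}

\section{Implications to PTSC}
\subsection{Single-Input Systems}
With one input, none of the difficulties in Example \ref{ex:cont} occurs.

\begin{theorem}\label{thm:single}
Let $(\bar A,\bar b)$ be a structurally controllable single-input pair. For any $\bar F$, the following are equivalent:

1) $(\bar A,\bar b)$ is PTSC w.r.t. $\bar F$;

2) $\rho_0^{\C}=\infty$ for every controllable real realization;

3) $\rho_\infty^{\R}=\infty$ for almost all real realizations.

\noindent The implication from 3) to 1) holds for any number of inputs.
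\end{theorem}

The static gain comes from the next lemma, proved in the appendix. Its alternation of high-gain and low-gain steps is a coordinate-free version of the augmentation idea in \cite{Wei90,Wei94}.

\begin{lemma}\label{lem:static}
Let $H=sE-M$ be any real $n\times(n+1)$ pencil with ${\rm rank}\,E=n$. Let $\Delta(\delta)=\sum_{t=1}^l\delta_ta_tz_t\T$, with real vectors $a_t,z_t$. Suppose that

i) $H(s)-\Delta(\delta)$ has rank $n$ for all $s\in\C$ and $\delta\in\C^l$;

ii) there are real Laurent polynomial vectors $w_t$ with $Hw_t=a_t$ and $z_{t'}\T w_t=0$ for all $t'\ge t$.

\noindent Then, for every $\rho$, there is a $c\in\R^{n+1}$ such that
$$\phi_\delta(s)\doteq\det\begin{bmatrix}H(s)-\Delta(\delta)\\c\T\end{bmatrix}$$
is Hurwitz of degree $n$ for all $\delta\in\C^l$ with $\|\delta\|\le\rho$.
\end{lemma}

\noindent{\bf\emph{Proof of Theorem \ref{thm:single}:}} 1)$\Rightarrow$2): Fix a controllable real realization. It is PTC. A blocking set over $\R(s)$ is described by rank conditions, so it would be blocking for $H(\zeta)$ at all but finitely many $\zeta$. By Lemma \ref{lem:tri}, there is none, and $H$ has a triangularizer $W$ over $\R(s)$. Replacing $W$ by $W(HW)^{-1}$, we may assume $HW=I$. Then $\Delta W$ is strictly upper triangular, that is,
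\begin{equation}\label{zeros}
W_{ji}=0\quad\text{whenever }\bar F_{i'j}=*\text{ for some }i'\text{ equal to or after }i.
\end{equation}

Let $\bar F_{ij}=*$. We show that $We_i$ is a Laurent polynomial. Let $H^j$ be $H$ without column $j$, and put $v_j=\det H^j$. Up to sign, $v_j$ is $\det(sI-A)$ or an entry of ${\rm adj}(sI-A)b$. By controllability, $v_j\not\equiv0$. Since $W_{ji}=0$, the other entries of $We_i$ are those of ${\rm adj}(H^j)e_i/v_j$. It is thus enough to prove that
\begin{equation}\label{div}
v_j\ \text{ divides }\ s^n\,{\rm adj}(H^j)e_i.
\end{equation}
At a root $z$ of $v_j$, each row $q\T$ of ${\rm adj}(H^j(z))$ annihilates $H^j(z)$. If $q_i\ne0$, a perturbation of the entry $(i,j)$ gives $q\T(H(z)-\Delta)=0$, contradicting PTC. So ${\rm adj}(H^j(z))e_i=0$. This proves (\ref{div}) when the nonzero roots of $v_j$ are simple.

By Lemma \ref{lem:pencil}, the given realization is a limit of controllable real realizations with simple nonzero roots. All of them are PTC, so they satisfy (\ref{div}). Their quotients have bounded degree, and are bounded by (\ref{mahler}) because the limiting $v_j$ is nonzero. Passing to a convergent subsequence proves (\ref{div}) in general.

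Now list the perturbed entries $(i_t,j_t)$ in the order of their rows. By (\ref{zeros}), Lemma \ref{lem:static} applies with $a_t=e_{i_t}$, $z_t=e_{j_t}$ and $w_t=We_{i_t}$. The leading coefficient of $\phi_\delta$ is $c_{n+1}\ne0$. The gain $u=-(c_1x_1+\dots+c_nx_n)/c_{n+1}$ has closed-loop characteristic polynomial $\phi_\delta/c_{n+1}$, so it tolerates $\rho$ over $\C$.

2)$\Rightarrow$3) is immediate.

3)$\Rightarrow$1): Let $m$ be arbitrary, and suppose the pair is not PTSC. For nonempty $S\subseteq\J_n$, let $\mathcal X_S$ be the set of complex $(\theta,q,\lambda)$ such that $q$ has support $S$ and $q\T H(\lambda)e_j=0$ for all $j\in\Col(S)$. Every $\theta$ that is not PTC lies in the projection of some $\mathcal X_S$. So one of these projections has positive measure.

If column $j$ contains a parameter in a row of $S$, solve its equation for one such parameter. Different columns contain different parameters. Each remaining equation is void or reads $\lambda q_j=0$. Thus $\mathcal X_S$ is parametrized by a rational map with real coefficients. The free variables are the nonzero entries of $q$, the other parameters, and $\lambda$, unless $\lambda=0$ is forced.

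By Sard's theorem, the map from the free variables to $\theta$ has a Jacobian of full row rank somewhere, and hence outside a proper algebraic set. In particular, this holds at a real point, with $\lambda>0$ if $\lambda$ is free. The nearby real points cover an open set of real $\theta$. For each of these, the construction in Lemma \ref{lem:tri} gives a real $\Delta$ with an uncontrollable mode $\lambda\ge0$. Hence 3) fails.\hfill$\square$

Consequently, the polynomial-time test of \cite{ZX} decides whether a single-input structure admits static gains for all perturbation bounds.

\begin{remark}
Theorem \ref{thm:single} needs PTSC of the structure, and not only PTC of the realization. The system $\dot x_1=x_1+x_2+\delta u$, $\dot x_2=x_2+u$ is controllable for all $\delta$. Yet (\ref{HT}) forces $T_{31}'(1)=-1$. So (\ref{disc}), applied to the cycle $(1,3)$, gives $\rho_\infty^{\R}<\infty$.
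\end{remark}

\subsection{Multi-Input Systems}
By Example \ref{ex:cont}, PTSC is not sufficient when $m>1$. The exact condition for bounded order is as follows.

\begin{theorem}\label{thm:graph}
For any $(\bar A,\bar B)$ and $\bar F$, the following are equivalent:

1) for almost all real realizations, $\rho_k^{\R}=\infty$ for some $k$;

2) for almost all real realizations, $\rho_k^{\C}=\infty$ for $k=n(4n+3)$;

3) every nonempty $S\subseteq\J_n$ satisfies both of the following:
\begin{itemize}
\item[G1)] the DM-decomposition of $H[S,\Col(S)]$ has a nonempty horizontal tail, or else a $\preceq$-minimal consistent component with $\gamma_{\rm nz}=0$;
\item[G2)] in the bipartite graph of $[\bar A,\bar B][S,\Col(S)]$, some row is covered by every maximum matching.
\end{itemize}
\end{theorem}

The proof is given in the appendix. It obtains 2) using only the sets visited by the following procedure. So the procedure decides 3), whichever choices are made in it.

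{\bf Algorithm for verifying Theorem \ref{thm:graph}}:
\begin{itemize}
\item[1.] Set $S=\J_n$. While $S\ne\emptyset$, return false if G1) fails; otherwise remove from $S$ the rows of the block given by G1).
\item[2.] Set $S=\J_n$. While $S\ne\emptyset$, return false if G2) fails; otherwise remove from $S$ a row given by G2).
\item[3.] Return true.
\end{itemize}
There are at most $2n$ rounds. Each needs one DM-decomposition, since the rows in G2) are those outside the vertical tail. The values of $\gamma_{\rm nz}$ are found from minimum and maximum weight perfect matchings, as in \cite{ZX}. The total time is $O(n(n+m)^3)$. By Example \ref{ex:cont}a), static gains cannot replace the dynamic controllers in 2).

\section{Conclusion}
This paper relates controllability under arbitrarily large perturbations of prescribed entries to stabilization by one LTI state feedback. For single-input structures the two are equivalent, and static gains suffice. For several inputs they differ. We have characterized when controllers of bounded order exist and, under Assumption \ref{ass}, when controllers of any order exist. For numerical systems, these characterizations are exact for complex perturbations. For real perturbations, C1) and C3) remain necessary in their respective settings, but we have not found the exact replacement for C2). Unrestricted order without Assumption \ref{ass}, and static gains with several inputs, are also left open.

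\appendices
\section{Proof of Lemma \ref{lem:cycle}}
For a complex $l\times l$ matrix $X$, let $\gamma(X)$ be the largest geometric mean of the moduli of its entries along a directed cycle, loops included. We first show that there is a constant $C\ge1$, depending only on $l$, such that
\begin{equation}\label{minor}
\gamma(X)\le C\max_{\emptyset\ne I\subseteq\J_l}|\det X[I,I]|^{1/|I|}.
\end{equation}
Related bounds for real matrices appear in \cite{Rump}. If (\ref{minor}) fails, there is a sequence of matrices with $\gamma=1$ whose principal minors tend to $0$. The weights $\log|X_{tr}|$ have no positive cycle, so a positive diagonal similarity makes all entries at most $1$ in modulus. This changes neither cycle products nor principal minors. A subsequence then converges to a matrix whose digraph has a cycle and whose principal minors all vanish. But a shortest cycle has no chords, so the principal minor on its vertices is nonzero. This proves (\ref{minor}).

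Given $\Gamma$, put $j_0=j_l$ and $X_{tr}(s)=\rho\,T_{j_{t-1}i_r}(s)$. Then $\Pi_\Gamma$ is a cycle product of $X$. For $\delta\in[-1,1]^l$, the matrix $\Delta=\rho\sum_t\delta_te_{i_t}e_{j_{t-1}}\T$ is a real perturbation in $\SF$ with $\|\Delta\|\le\rho$. Therefore
$$g(s,\delta)\doteq\det(I-{\rm diag}(\delta)X(s))=\det(I-\Delta T(s))$$
has no zeros in $\Omega$.

Let $g_t$ be obtained from $g$ by setting $\delta_{t+1}=\dots=\delta_l=0$, so that $g_0=1$. Then $g_t/g_{t-1}=1-\delta_t\tau_t$, where $\tau_t$ is real, stable and independent of $\delta_t$. This ratio is nonzero on $\Omega$ for every $\delta_t\in[-1,1]$. So $\tau_t$ takes no real value of modulus at least $1$ there. It follows that the ratio omits $(-\infty,0]$, and that its value at $s=1$ lies in $(0,2)$.

Adding the principal logarithms of these ratios gives a branch of $\log g$ that is analytic near $\Omega$. It satisfies $|{\rm Im}\log g|<l\pi$, and its value at $s=1$ is real and at most $l\log2$. The variable $(s-1)/(s+1)$ carries $p_1\,d\omega$ to the uniform measure on the circle. By Parseval's identity,
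$$\int_{\R}\big(\log|g(\jj\omega,\delta)|-\log g(1,\delta)\big)^2p_1\,d\omega=\int_{\R}\big({\rm Im}\log g(\jj\omega,\delta)\big)^2p_1\,d\omega\le(l\pi)^2.$$
Hence $\int_{\R}\log^+|g(\jj\omega,\delta)|\,p_1\,d\omega\le l(\pi+\log2)$.

Finally, $g$ is affine in each $\delta_t$, and its coefficients are the principal minors of $X$ up to sign. Each of them is therefore a signed average of the values of $g$ on $\{-1,1\}^l$. By (\ref{minor}), at every point of $\jj\R$,
$$\log^+|\Pi_\Gamma|\le l\log C+l\sum\nolimits_{\delta\in\{-1,1\}^l}\log^+|g(\cdot,\delta)|.$$
Integrating and using $l\le n$ proves the lemma.\hfill$\square$

\section{Proof of Lemma \ref{lem:static}}
We use induction on $n$. Discard all terms with $a_t=0$. If none remains, choose coordinates with $E=[I,0]$. By i), the pencil is that of a controllable pair, and pole placement gives $c$. This covers $n=0$, with $c=1$.

Otherwise $w_1\ne0$, and $z_t\T w_1=0$ for all $t$. Compare coefficients in $Hw_1=a_1$.
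\begin{itemize}
\item[a)] If $w_1$ contains a negative power of $s$, let $y$ be its lowest coefficient. Then $My=0$. Put $\ell(s)=s$ and $v=Ey$.
\item[b)] If $w_1$ is a polynomial, let $y$ be its highest coefficient. Then $Ey=0$. Put $\ell(s)=1$ and $v=-My$.
\end{itemize}
In both cases $z_t\T y=0$ for all $t$, and $(H-\Delta(\delta))y=\ell(s)v$. Also $v\ne0$. Otherwise $Ey=My=0$, and $H$ restricted to a complement of $y$ is a square pencil whose determinant has degree $n\ge1$. A root of it contradicts i).

Choose real bases in which $y$ and $v$ are the first unit vectors. Then
$$H-\Delta(\delta)=\begin{bmatrix}\ell(s)&*\\0&H'-\Delta'(\delta)\end{bmatrix}.$$
The $(n-1)\times n$ pencil $H'$ has a leading coefficient of rank $n-1$ and inherits i). Deleting the first entries of $a_t$, $z_t$ and $w_t$ shows that it inherits ii), because the first entry of each $z_t$ is zero. Let $c'$ and $\phi'_\delta$ be given by induction for the bound $2n\rho$. With $c=(\varepsilon,c')$, expansion along the first column gives
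$$\phi_\delta=\ell\,\phi'_\delta+\varepsilon\chi_\delta,$$
where $\chi_\delta$ is, up to sign, the determinant of $H-\Delta(\delta)$ without its first column. The coefficients of $s^{n-1}$ in $\phi'_\delta$ and of $s^n$ in $\chi_\delta$ are real and independent of $\delta$. As $\varepsilon\to0$, $n-1$ roots of $\phi_\delta$ tend to the roots of $\phi'_\delta$, uniformly for $\|\delta\|\le\rho$. It remains to place the last root.

In case b), $\chi_\delta$ has degree $n$, since $Ey=0$ and ${\rm rank}\,E=n$. The last root is $\kappa/\varepsilon+O(1)$, with a nonzero real constant $\kappa$. Take $\varepsilon$ small, with sign opposite to $\kappa$.

In case a), $\phi_\delta$ has degree $n$ for small $\varepsilon$, and the last root is $-\varepsilon\chi_\delta(0)/\phi'_\delta(0)+O(\varepsilon^2)$, uniformly in $\delta$. By i) at $s=0$, the polynomial $\delta\mapsto\chi_\delta(0)$ has no complex zeros. So it is a nonzero real constant. For $\|\delta\|\le\rho$, the polynomial $\tau\mapsto\phi'_{\tau\delta}(0)$ has degree less than $n$, and its roots $\tau_r$ satisfy $|\tau_r|>2n$. Hence
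$$\phi'_\delta(0)/\phi'_0(0)=\prod\nolimits_r(1-1/\tau_r)$$
has argument at most $n\arcsin(1/(2n))\le\pi/4$ in modulus. Since $\phi'_0(0)$ is real, one choice of sign for a small $\varepsilon$ puts the last root in the open left half-plane for all these $\delta$.\hfill$\square$

\section{Proof of Theorem \ref{thm:graph}}
3)$\Rightarrow$2): Consider a round of Step 1 of the algorithm. Its block $P$ has $r\le n$ rows, and its columns vanish in the other rows of $S$. By Lemma \ref{lem:pencil}, for almost all real $\theta$ the maximal minors of $P$ have gcd $s^l$ with $l\le r$. Write $s^l$ as a polynomial combination of these minors. Reducing the other coefficients modulo one nonzero minor, we may take all coefficients of degree at most $r$. The same combination of the corresponding adjugates, divided by $s^l$, is a right inverse of $P$ with exponents in $[-n,2n-1]$. Its columns solve (\ref{solve}) for all rows $i$ of $P$.

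As in Lemma \ref{lem:tri}, Step 1 thus yields a Laurent polynomial triangularizer with exponents in $[-n,2n-1]$. In Step 2, deleting the chosen row $i$ lowers the generic rank of $H(0)[S,\Col(S)]$. So $e_i$ lies in its column space for almost all $\theta$, and Step 2 yields a triangularizer of $H(0)$. Proposition \ref{pro:suff}, with $Z=\{0\}$ and $\nu=2n+1$, gives 2).

2)$\Rightarrow$1) is immediate.

1)$\Rightarrow$3): If G2) fails for $S$, no row deletion lowers the generic rank. Then $S$ is blocking for $H(0)$ for almost all real $\theta$. By Lemma \ref{lem:tri}, a real perturbation makes $0$ an uncontrollable mode, and 1) fails.

Suppose G1) fails for $S$. By Proposition \ref{pro:nec}, it is enough to show that $S$ is blocking over $\mathcal O$ for a set of real $\theta$ of positive measure. The horizontal tail is empty, so after zero columns are deleted,
$$H[S,\Col(S)]=\begin{bmatrix}P_{\rm sq}&*\\0&P_\infty\end{bmatrix},$$
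where $P_\infty$ is the vertical tail. By D1), for almost all $\theta$, every rational solution $w$ of (\ref{solve}) vanishes on the columns of $P_\infty$. So there is no solution if $i$ is a row of $P_\infty$. For the other rows, the only solution is $w=P_{\rm sq}^{-1}e_i$.

Every minimal component has $\gamma_{\rm nz}=1$. By Lemma \ref{lem:pencil}, its determinant has an irreducible factor $f$ that involves both $s$ and a parameter $t$. Fix such $f$ and $t$ for each minimal component, and let $j$ be the column containing $t$.

Given a row $i$ of $P_{\rm sq}$, take a minimal component below the component of $i$. By Cramer's rule, $w_j=\pm N/\det P_{\rm sq}$, where $N$ is the minor without row $i$ and column $j$. By D3), $N\ne0$. Since $N$ does not involve $t$, it is coprime to $f$. Thus, for almost all $\theta$, the polynomials $N$ and $f$ have no common root in $s$, and every root of $f$ is a pole of $w_j$.

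It remains to give each $f$ a root in $\C_+$. Write $f=tf_1+f_0$, where $f_0,f_1$ are coprime, homogeneous and independent of $t$. The ratio $f_0/f_1$ depends on $s$, since otherwise $f$ would not. By homogeneity, $f_1$ does not vanish identically at $s=1$. Choose real values of the other parameters so that $f_1(1)\ne0$ and the ratio still depends on $s$. Put $t=-f_0(1)/f_1(1)$. Then $f$ is a nonzero polynomial in $s$ with the root $1$. By Rouch\'e's theorem, it has a root in $\C_+$ for all nearby parameters.

Different minimal components contain different parameters, so these choices can be made simultaneously. We obtain a nonempty open set in which, for almost all $\theta$, equation (\ref{solve}) has no solution over $\mathcal O$ for any $i\in S$. Hence 1) fails.\hfill$\square$

\end{document}
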